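\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\dG}{d_{\mathrm G}}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm I}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\CONS}{\textnormal{\textsc{Cons}}_{\mathrm{CoT}}}

\title{The Optimal Tradeoff between Samples and Ensemble Size\\
in Autoregressive Chain-of-Thought Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
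We study how many chain-of-thought (CoT) demonstrations of length $T$ are needed to learn a next-token generator when only $N$ generators may be trained. For every $N\ge3$, we show that a vote of at most $N$ CoT-consistent generators, trained on random subsamples, has sample complexity
\[
O\Big(\frac{\dG\,(1+(\log T)/N)+\log(1/\delta)}{\eps}\Big),
\]
where $\dG$ is the Graph dimension of the class. Altabaa, Lafferty, and Montasser obtained the length-independent rate with $O(\log(T/\delta))$ generators. Our bound gives that rate with $O\big(1+\frac{\dG\log T}{\dG+\log(1/\delta)}\big)$ generators, a number that decreases as the required confidence increases, and it covers all smaller ensembles down to size three. We prove a matching lower bound for every learner that makes $N\le2^{\dG-6}$ adaptive calls to a consistency oracle, and show that $O(2^{\dG})$ calls remove the dependence on $T$. For finite token sets $\Sigma$ and Natarajan dimension $\dN$, the first term may be replaced by $\dN(\log|\Sigma|+(\log T)/N)$, and the factor $\log|\Sigma|$ is necessary even with $|\Sigma|^{T/4}$ calls.
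\end{abstract}

\section{Introduction}

A language model writes one token at a time, and a single slip can spoil a long chain-of-thought. One protection is to train several generators and let them vote on every token. Voting reduces the number of demonstrations needed, but each voter must be trained, stored, and evaluated at every step. How much data does an additional voter save? When do further voters stop helping? Does a more reliable learner need a larger ensemble?

\paragraph{An Autoregressive Learning Model.}
We work in the model of Joshi et al.~\cite{Joshi}. A generator is a map $f:\Sigma^\star\to\Sigma$ from strings to tokens. Appending its output to a prompt $x$, and repeating this $T$ times, produces a chain $f^{(1:T)}(x)\in\Sigma^T$. The learner receives $n$ independent examples from a distribution $P$ on $\Sigma^\star\times\Sigma^T$. We assume that $P$ is \emph{realizable} by a class $\F$: some $f_\star\in\F$ satisfies $f_\star^{(1:T)}(x)=y$ almost surely. The goal is to make the CoT risk
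\[
\mathrm{err}(\widehat f)=\Pr_{(x,y)\sim P}\big[\widehat f^{(1:T)}(x)\ne y\big]
\]
at most $\eps$ with probability $1-\delta$. Training is modeled by a $\CONS$ oracle, which returns a member of $\F$ that reproduces all the chains it is given.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference}&\textbf{Sample Complexity $\times\ \eps$}&\textbf{Alphabet}&\textbf{Oracle Calls}\\
\midrule
\cite{Joshi}&$O(\dG\log(2T)\log(2/\eps)+\log(1/\delta))$&binary&$1$\\
\cite{Li}&$O(\dDS+\log(1/\delta))$&arbitrary&not oracle-based\\
\cite{ALM}&$O(\dG+\log(1/\delta))$&arbitrary&$O(\log(T/\delta))$\\
\cite{ALM}&$O(\dG+\log(1/\delta))$&arbitrary&$O(d^\star+\log(1/\delta))$\\
\textbf{Theorem \ref{thm:upper}(a)}&$O(\dG(1+\frac{\log T}{N})+\log(1/\delta))$&arbitrary&any $N\ge3$\\
\textbf{Theorem \ref{thm:upper}(b)}&$O(\dN(\log|\Sigma|+\frac{\log T}{N})+\log(1/\delta))$&finite&any $N\ge3$\\
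\textbf{Theorem \ref{thm:upper}(c)}&$O(\dG+\log(1/\delta))$&arbitrary&$O(d^\star+\min\{\dG,\log\frac e\delta\})$\\
\midrule
\textbf{Theorem \ref{thm:lower}(a)}&$\Omega(\dG(1+\frac{\log T}{N})+\log(1/\delta))$&binary&any $N\le2^{\dG-6}$\\
\textbf{Theorem \ref{thm:lower}(b)}&$\Omega(\dDS\log|\Sigma|+\log(1/\delta))$&finite&any $N\le|\Sigma|^{T/4}$\\
\bottomrule
\end{tabular}
\caption{Realizable CoT learning. The Graph, Natarajan, DS, and dual VC dimensions $\dG,\dN,\dDS,d^\star$ are defined in Section~\ref{sec:defs}.}
\label{tab}
\end{table}

\paragraph{Prior Work.}
Table~\ref{tab} collects the relevant bounds. Joshi et al.~\cite{Joshi} analyzed a single consistent generator, whose sample complexity carries a factor $\log T$. Hanneke, Mehalel, and Moran~\cite{HMM} exchanged this factor for the dual VC dimension. Li~\cite{Li} then found the information-theoretic optimum $\Theta((\dDS+\log(1/\delta))/\eps)$, using one-inclusion hypergraphs.

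The closest result is due to Altabaa, Lafferty, and Montasser~\cite[Theorem~1]{ALM}. They showed that bagging $N=\max\{4,\lceil\log_2(2T/\delta)\rceil\}$ consistent generators gives risk $O((\dG+\log(1/\delta))/n)$. Their proof first analyzes an infinite ensemble. It then approximates that ensemble by sampling, with a failure probability of $T2^{-N}$. This step is vacuous for $N\le\log_2T$, and it makes $N$ grow with the confidence. That leaves the following question:
\begin{center}
\emph{What is the best sample complexity attainable with $N$ calls to the oracle?}
\end{center}

\section{Our Contributions}

We answer this question up to constant factors, apart from a constant-factor window around $N=2^{\dG}$. The learner combines bagging~\cite{Breiman}, in its subsampling form~\cite{BY}, with the three-way split of majority-of-three~\cite{AHLZ,RZ}. It does not take $\delta$ as an input. We let $N$ be a multiple of three; for any other budget $N\ge3$, rounding down changes only constants.

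\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\centerline{\textbf{Algorithm 1: Three-Part Bagging}}
\textbf{Input:} A training set of size $n\ge9$, an ensemble size $N\in\{3,6,9,\dots\}$, and a $\CONS$ oracle.\par
1. Let $m=\lfloor n/9\rfloor$. Split the first $9m$ examples into three parts of size $3m$.\par
2. For each part, repeat $N/3$ times independently:\par
\hspace*{1.25em}shuffle the part uniformly, and call $\CONS$ on its first $m$ examples.\par
\textbf{Output:} The generator $\widehat f$ that, on each string, outputs a most frequent prediction of the $N$ returned generators.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every class $\F$, every $\CONS$ oracle, every realizable $P$, and every $\delta\in(0,1)$, the output of Algorithm 1 satisfies
\[
\mathrm{err}(\widehat f)\le C\cdot\frac{D+\log(1/\delta)}{n}
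\]
with probability at least $1-\delta$, where $D$ is any one of the following:
\begin{enumerate}
\item[(a)] $D=\dG\big(1+\frac{\log T}{N}\big)$;
\item[(b)] $D=\dN\big(\log|\Sigma|+\frac{\log T}{N}\big)$, if $\Sigma$ is finite;
\item[(c)] $D=\dG\big(1+\frac{\log(1/\delta)}{N}\big)$, if $N\ge24\max\{d^\star,4\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
Part (a) gives the risk bound of \cite[Theorem~1]{ALM} with
\[
N=O\Big(1+\frac{\dG\log T}{\dG+\log(1/\delta)}\Big)
\qquad\text{in place of}\qquad N=O\big(1+\log T+\log(1/\delta)\big).
\]
In particular, the same ensemble of size $O(\log(2T))$ works at every confidence level. Shrinking that ensemble by a factor $k$ costs only a factor $O(k)$ in samples. The endpoint $N=3$ of (a) also follows by applying \cite{RZ} to the CoT loss class studied in \cite{Joshi}; the new content is the decay in $N$, together with a confidence term that remains additive throughout. Part (b) shows that $O(1+\log T/\log|\Sigma|)$ generators give the rate $O((\dN\log|\Sigma|+\log(1/\delta))/n)$. Part (c) improves the alternative ensemble size $O(d^\star+\log(1/\delta))$ of \cite{ALM} to $O(d^\star+\min\{\dG,\log(e/\delta)\})$.
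\end{remark}

Our lower bound applies to all \emph{$N$-call learners}. Such a learner accesses $\F$ only through at most $N$ oracle calls. It may be randomized and adaptive, submit examples of its own invention, make its calls after seeing the test prompt, and combine the replies in any way. Section~\ref{sec:lower} gives the precise setting.

\begin{theorem}\label{thm:lower}
Let $|\Sigma|\ge2$, $d,T,N\ge1$, $\eps\le1/8$, and $\delta\le1/100$. Suppose that an $N$-call learner with $n$ examples has risk at most $\eps$ with probability $1-\delta$, for every class in a given family, every $\CONS$ oracle, and every realizable distribution. For a universal $c>0$:
\begin{enumerate}
\item[(a)] If the family contains all two-token classes of VC dimension at most $d$, and $N\le2^{d-6}$, then
\[
n\ge\frac c\eps\Big(d\Big(1+\frac{\log T}{N}\Big)+\log\frac1\delta\Big).
\]
\item[(b)] If $\Sigma$ is finite, the family contains all classes of DS dimension at most $d$, and $N\le|\Sigma|^{T/4}$, then
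\[
n\ge\frac c\eps\Big(d\log|\Sigma|+\log\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\eps\le1/8$ and $\delta\le1/100$, and consider the classes of Graph dimension at most $d$ over any alphabet with at least two tokens. The optimal sample complexity of $N$-call learners is
\[
\Theta\Big(\frac{d(1+(\log T)/N)+\log(1/\delta)}{\eps}\Big)\ \text{ if }3\le N\le2^{d-6},
\qquad
\Theta\Big(\frac{d+\log(1/\delta)}{\eps}\Big)\ \text{ if }N\ge48\cdot2^d.
\]
For each sufficiently large constant $A$, the least $N\ge1$ for which $A(d+\log(1/\delta))/\eps$ examples suffice is
\[
\Theta\Big(1+\min\Big\{\frac{d\log T}{d+\log(1/\delta)},\ 2^d\Big\}\Big),
\]
with implied constants depending only on $A$.
\end{corollary}

\begin{proof}
The first range follows from Theorems \ref{thm:upper}(a) and \ref{thm:lower}(a). The second follows from Theorem \ref{thm:upper}(c), the inequality $d^\star<2^{d+1}$ \cite{Assouad}, and the classical PAC lower bound recalled in Section~\ref{sec:lower}. The last claim follows by solving these bounds for $N$.
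\end{proof}

\begin{remark}[Finite Alphabets]
Since $\dN\le\dDS$, the two parts of Theorem~\ref{thm:lower} show that Theorem~\ref{thm:upper}(b) is tight for $3\le N\le\min\{2^{\dN-6},|\Sigma|^{T/4}\}$. Thus the factor $\log|\Sigma|$ between \cite{ALM} and \cite{Li} is unavoidable in this oracle model. The lower bound does not address stronger oracles, or learners that know the class.
\end{remark}

\section{Overview of Proof Ideas}

An ensemble with $N\ll\log(T/\delta)$ need not resemble its infinite limit, so we analyze it directly. We condition on the event that the vote has risk above $\eps$. If that event has probability above $\delta$, conditioning costs at most $\log(1/\delta)$ in KL divergence. We then draw \emph{witnesses}: test examples on which the vote fails, each marked with a step at which half the voters err.

\paragraph{Selecting Steps Symmetrically.}
A consistent generator generalizes on steps that are fixed in advance, as observed in \cite{Montasser,ALM}. We need to choose steps using the data. Lemma~\ref{lem:selector} allows any choice that depends only on an unordered superset of the voter's subsample, and it remains valid after conditioning. Selecting $L$ steps per example costs a factor $\log L$. Its proof combines the forward and backward martingales of Aden-Ali et al.~\cite{ACSZ} with a count of error patterns like that of Hanneke and Shaeiri~\cite{HS}.

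\paragraph{Sharing Information among Voters.}
Suppose that a witness reveals $\lambda$ nats about which subsample a voter used. Then $e^{O(1+\lambda)}$ guesses locate it without knowledge of that subsample, and the risk is of order $\dG(1+\lambda)/n$ (Lemma~\ref{lem:witness}). Naming a step takes $\log T$ nats, and these are shared among $N$ independent shuffles. This is the source of the term $(\log T)/N$.

\paragraph{Removing the Cost of Confidence.}
The conditioning also carries information about the shuffles, which would add $\log(1/\delta)/N$ to $\lambda$. We spread it over about $\log(1/\delta)/\log(eT)$ witnesses, and study one witness given those before it. This is the pinning technique of \cite{Montanari,RT}. Finally, the test example in a witness could itself reveal $\log(1/\eps)$ nats. The three independent parts rule this out (Lemma~\ref{lem:info}), by an entropy argument inspired by the recursion of Rawal and Zhivotovskiy~\cite{RZ}.

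\paragraph{The Lower Bound.}
On an unseen prompt, each oracle reply is a copy of the true chain with bits flipped at rate $\theta\approx T^{-1/(2N)}$. There are many steps at which all $N$ copies are wrong, so the chain cannot be recovered. The noise is so sparse that about $d\log(1/\theta)$ such prompts fit into VC dimension $d$.

\section{Technical Definitions}\label{sec:defs}

Logarithms are natural unless a base is shown. We write $a\lesssim b$ for $a\le Cb$, where $C$ is a universal constant that may change between occurrences. For countable $\Sigma$ all random variables in the upper bound are discrete; otherwise we make the customary measurability assumptions.

\paragraph{Autoregressive Learning.}
For an example $z=(x,y)$ and a step $t\in[T]$, let
\[
e_f(z,t)=\mathbf 1\{f(x\circ y_{1:t-1})\ne y_t\},
\]
where $\circ$ denotes concatenation. We say that $f$ \emph{errs on} $z$ if $e_f(z,t)=1$ for some $t$. By considering the first wrong token, this is equivalent to $f^{(1:T)}(x)\ne y$. A $\CONS$ oracle is a deterministic map from realizable sequences of examples to generators in $\F$ that err on none of them.

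\paragraph{Complexity Measures.}
The Graph dimension $\dG$ is the VC dimension of the functions $(x,s)\mapsto\mathbf 1\{f(x)\ne s\}$, $f\in\F$, on $\Sigma^\star\times\Sigma$. The dual VC dimension $d^\star$ is the VC dimension of the functions $f\mapsto\mathbf 1\{f(x)\ne s\}$ on $\F$. The Natarajan dimension $\dN$ is the largest $k$ such that the restriction of $\F$ to some $k$ strings contains a product of $k$ two-element sets. The DS dimension $\dDS$ is defined in the same way with a \emph{pseudo-cube} in place of the product. This is a finite nonempty set in which every vector has, for every coordinate, a neighbor differing in exactly that coordinate. For two-token classes, $\dG$, $\dN$, and $\dDS$ all equal the VC dimension.

Let $\Gamma(u)$ be the largest number of error patterns of $\F$ on $u$ pairs from $\Sigma^\star\times\Sigma$. We have $\Gamma(u)\le\sum_{i\le d}\binom uiB^i$ both for $(d,B)=(\dG,1)$, by Sauer's lemma~\cite{Sauer}, and for $(d,B)=(\dN,|\Sigma|^2)$, by its multiclass form~\cite{HL}. Since $B^i\le(B/\eta)^d\eta^i$ for $i\le d$ and $\eta\le1$,
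\begin{equation}\label{eq:growth}
\log\Gamma(u)\le d\log(B/\eta)+\eta u\qquad\text{for all }u\ge0,\ \eta\in(0,1].
\end{equation}

\paragraph{Information.}
We write $\Q_{X|Y}$ for a conditional law under $\Q$, and $\MI$ for mutual information. Besides the chain rule, data processing, and convexity, we use the following standard facts~\cite{PW}.
\begin{enumerate}
\item[(I1)] If $\E_\Pb\, e^X\le1$, then $\E_\Q X\le\KL(\Q\|\Pb)$.
\item[(I2)] The divergence from a product measure is at least the sum of the divergences of the marginals.
\item[(I3)] For any law $\rho_Y$ depending only on $Y$,
\[
\E\,\KL(\Q_{X|W,Y}\|\rho_Y)=\MI(X;W\mid Y)+\E\,\KL(\Q_{X|Y}\|\rho_Y)\ge\MI(X;W\mid Y).
\]
\item[(I4)] For any event $E$, we have $\KL(\Q\|\Pb)\ge\Q(E)\log(1/\Pb(E))-\log2$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:upper}}

Fix one of the two pairs $(d,B)$ in \eqref{eq:growth}. If $d=0$, then $\F$ has a single member and the risk is zero, so assume $1\le d<\infty$. Note that $m\ge n/18$.

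\subsection{Leave-One-Out Analysis of a Single Voter}

Let $z_1,\dots,z_{3m}$ be one part of the data, in the order chosen by one voter. Put
\[
S_1=(z_1,\dots,z_m),\qquad f=\CONS(S_1),\qquad J=\{2m,\dots,3m-1\},
\]
and let $V_k$ be the multiset $\{z_1,\dots,z_k\}$.

A \emph{selector} assigns to each multiset $V$ and example $z$ a vector $w(V,z)\in[0,1]^T$ with $|w(V,z)|:=\sum_tw_t(V,z)\le1$. Given a selector and an integer $L\ge1$, define
\begin{gather*}
r(V,z)=\min\Big\{1,\ L\sum_tw_t(V,z)\,e_f(z,t)\Big\},\\
R_k=\int r(V_k,z)\,dP(z),\qquad U_k=\int|w(V_k,z)|\,dP(z).
\end{gather*}
Up to a constant factor, $R_k$ is the chance that $L$ guesses from the selector find an error of $f$ on a fresh example. The next lemma compares it with the total mass $U_k$ of the selector, under any law of the data.

\begin{lemma}[Symmetric Selectors]\label{lem:selector}
Let $Q$ be a law of $(z_1,\dots,z_{3m})$ with $\kappa=\KL(Q\|P^{3m})<\infty$. For every selector, every $L\ge1$, and every $\alpha\in(0,1]$,
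\[
\E_Q\sum_{k\in J}R_k\le\alpha\,\E_Q\sum_{k\in J}U_k+24\,d\log\frac{288BL}{\alpha}+29\kappa.
\]
\end{lemma}

\begin{proof}
We pass to the leave-one-out sums
\[
\widehat R_k=\sum_{i=1}^{k+1}r(V_{k+1}-z_i,z_i),\qquad
\widehat U_k=\sum_{i=1}^{k+1}|w(V_{k+1}-z_i,z_i)|,
\]
where $V_{k+1}-z_i$ removes one copy of $z_i$, and compare these sums by counting.

\emph{Step 1: martingales.} Suppose that $X_k\in[0,1]$ is adapted to a filtration, with one-step conditional means $\bar X_k$ under $P^{3m}$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence both $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ have mean at most one under $P^{3m}$. By (I1),
\[
\E_Q\sum_kX_k\le2\E_Q\sum_k\bar X_k+\kappa,\qquad
\E_Q\sum_k\bar X_k\le2\E_Q\sum_kX_k+2\kappa.
\]
If the same variables, read in reverse order, are adapted to a second filtration with conditional means $\widetilde X_k$, then
\begin{equation}\label{eq:two}
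\E_Q\sum_k\bar X_k\le4\E_Q\sum_k\widetilde X_k+4\kappa,
\end{equation}
and the same holds with $\bar X$ and $\widetilde X$ exchanged.

First take $X_k=r(V_k,z_{k+1})$ for $k\in J$. Its mean given $z_1,\dots,z_k$ is $R_k$. It is measurable with respect to $\mathcal G_k=\sigma(S_1,V_k,z_{k+1},\dots,z_{3m})$, and $\mathcal G_{k+1}\subseteq\mathcal G_k$. By exchangeability of $z_{m+1},\dots,z_{k+1}$, its mean given $\mathcal G_{k+1}$ is
\[
\frac1{k+1-m}\sum_{i=m+1}^{k+1}r(V_{k+1}-z_i,z_i)\le\frac{\widehat R_k}m.
\]
Next take $X_k=|w(V_k,z_{k+1})|$, and omit $S_1$ from $\mathcal G_k$. The forward mean is $U_k$, and the backward mean is $\widehat U_k/(k+1)\ge\widehat U_k/(3m)$. The two directions of \eqref{eq:two} give
\begin{equation}\label{eq:transfer}
\E_Q\sum_kR_k\le\frac4m\E_Q\sum_k\widehat R_k+4\kappa,\qquad
\frac1m\E_Q\sum_k\widehat U_k\le12\,\E_Q\sum_kU_k+12\kappa.
\end{equation}

\emph{Step 2: counting.} Fix $k\in J$. Reorder $z_1,\dots,z_{k+1}$ by an independent uniform permutation, obtaining $\tilde z_1,\dots,\tilde z_{k+1}$. Let $\mathcal I$ be the set of new positions of $z_1,\dots,z_m$. For each $i$, make $L$ independent trials. Each trial returns step $t$ with probability $w_t(V_{k+1}-\tilde z_i,\tilde z_i)$, and returns nothing with the remaining probability. Let $\phi_i$ be the set of returned steps. We add this randomness in the same way under $Q$ and $P^{3m}$, so the divergence is still $\kappa$. Put
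\[
u=\sum_i|\phi_i|,\qquad A=\{i: e_f(\tilde z_i,t)=1\text{ for some }t\in\phi_i\}.
\]

Under $P^{3m}$, the set $\mathcal I$ is a uniform $m$-subset of $[k+1]$, independent of $(\tilde z,\phi)$. Given $(\tilde z,\phi)$, there are at most $\Gamma(u)$ possible values of $A$. Consistency forces $A\cap\mathcal I=\varnothing$, so each value $A_0$ has probability at most $(1-\frac m{k+1})^{|A_0|}\le e^{-|A_0|/3}$. Thus $e^{|A|/3}/\Gamma(u)$ has mean at most one. By (I1) and \eqref{eq:growth},
\[
\tfrac13\E_Q|A|\le d\log(B/\eta)+\eta\,\E_Qu+\kappa.
\]
We have $\E_Qu\le L\,\E_Q\widehat U_k$. Also $\E_Q|A|\ge\frac12\E_Q\widehat R_k$, because $1-(1-x)^L\ge\frac12\min\{1,Lx\}$ on $[0,1]$. Therefore
\[
\E_Q\widehat R_k\le6d\log(B/\eta)+6\eta L\,\E_Q\widehat U_k+6\kappa.
\]
Substituting this into \eqref{eq:transfer}, with $|J|=m$, gives
\[
\E_Q\sum_kR_k\le24d\log(B/\eta)+28\kappa+288\eta L\Big(\E_Q\sum_kU_k+\kappa\Big).
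\]
Choose $\eta=\alpha/(288L)$.
\end{proof}

We record two consequences. The first is a KL form of the conditional inclusion bound of \cite{RZ}. The second is the analogue for subsampling of the second-moment bound of \cite{ALM}.

\begin{lemma}[Moments of Error Probabilities]\label{lem:moments}
\leavevmode
\begin{enumerate}
\item[(i)] For $Q$ and $\kappa$ as above, the function $b(z)=Q(f\text{ errs on }z)$ satisfies
\[
\int b^{5/4}\,dP\lesssim\frac{d\log(eBT)+\kappa}m.
\]
\item[(ii)] Under $P^{3m}$, let $a_k(z)=\max_t\Pr[e_f(z,t)=1\mid V_k]$. Then $\E\int a_{3m}^2\,dP\lesssim d\log(eB)/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$, and use Lemma~\ref{lem:selector} with $\alpha=s/2$.

For (i), take $L=T$ and $w_t(V,z)=\mathbf 1\{b(z)>s\}/T$. Then $U_k=P(b>s)$ and $\E_QR_k\ge sP(b>s)$. Hence
\[
P(b>s)\lesssim\frac{d\log(eBT/s)+\kappa}{sm}.
\]
Integrating against $\frac54s^{1/4}\,ds$ over $(0,1)$ proves (i).

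For (ii), take $Q=P^{3m}$ and $L=1$. Let $w(V_k,z)$ put unit mass on the first maximizing step if $a_k(z)>s$, and let it be zero otherwise. Then $U_k=P(a_k>s)$ and $\E R_k\ge s\,\E U_k$, so $\sum_{k\in J}\E P(a_k>s)\lesssim d\log(eB/s)/s$. Integrating against $2s\,ds$ gives $\sum_{k\in J}\E\int a_k^2\,dP\lesssim d\log(eB)$. Conditioning additionally on $z_{k+1},\dots,z_{3m}$ does not change $a_k$, so $a_{3m}(z)\le\E[a_k(z)\mid V_{3m}]$. Jensen's inequality finishes the proof.
\end{proof}

The following lemma is the link between information and risk. It says that a witness which finds errors of $f$, while revealing little about the choice of $S_1$, cannot be spread over a large part of the test distribution.

\begin{lemma}[Witnesses]\label{lem:witness}
Let $\Q$ be a joint law of $(z_1,\dots,z_{3m})$, a random variable $Y$, and a pair $W=(Z,\tau)$ of an example and a step. Suppose that:
\begin{enumerate}
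\item[(W1)] given $Y,z_1,\dots,z_{3m}$, the density of $Z$ with respect to $P$ is at most $1/\eps$;
\item[(W2)] $\Q(e_f(Z,\tau)=1)\ge1/4$;
\item[(W3)] $\E\,\KL(\Q_{z_1,\dots,z_{3m}|Y}\|P^{3m})\le\kappa$;
\item[(W4)] $\frac1m\sum_{k\in J}\MI(W;S_1\mid V_k,Y)\le\lambda$.
\end{enumerate}
Then $\eps m\lesssim d(1+\log B+\lambda)+\kappa$.
\end{lemma}

\begin{proof}
Let $q_k(z,t)$ and $p_k(z,t)$ be the densities of $W$ given $(Y,V_k)$ and given $(Y,V_k,S_1)$, respectively. Both are taken with respect to $P$ times counting measure. By (W1), both $\sum_tq_k(z,t)$ and $\sum_tp_k(z,t)$ are at most $1/\eps$. For each value of $Y$, therefore,
\[
w_t(V_k,z)=\eps\,q_k(z,t)
\]
defines a selector, which we extend by zero wherever it is undefined. It has $U_k=\eps$ almost surely under $\Q$.

The mean of $\log(p_k(W)/q_k(W))$ is $\MI(W;S_1\mid V_k,Y)$. Its negative part has mean at most $\E[q_k(W)/p_k(W)]\le1$. Set $L=\lceil e^{8(\lambda+1)}\rceil$. Markov's inequality for the positive part gives
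\[
\frac1m\sum_{k\in J}\Q\big(p_k(W)>Lq_k(W)\big)\le\frac18.
\]
Combining this with (W2), and recalling that $f$ is a function of $S_1$, we get
\begin{align*}
\frac m8&\le\sum_{k\in J}\E\int\sum_te_f(z,t)\min\{p_k(z,t),Lq_k(z,t)\}\,dP(z)\\
&\le\sum_{k\in J}\E\int\min\Big\{\frac1\eps,\ L\sum_te_f(z,t)q_k(z,t)\Big\}\,dP(z)
=\frac1\eps\,\E\sum_{k\in J}R_k.
\end{align*}
Apply Lemma~\ref{lem:selector} conditionally on $Y$ with $\alpha=1/16$, and average over $Y$. This gives $\eps m/8\le\eps m/16+24d\log(4608BL)+29\kappa$, which proves the claim.
\end{proof}

\subsection{Information Revealed by Mistakes of the Vote}

Let $S$ consist of the three parts, and let $\pi=(\pi_1,\dots,\pi_N)$ be the shuffles. Write $\omega=(S,\pi)$, and let $\Pb$ be its law. From now on, $z_1,\dots,z_{3m}$ is the first part in the order $\pi_1$. Thus $S_1$, $V_k$, and $f$ refer to the first voter. We first bound the information in (W4) by the information about that voter's shuffle.

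\begin{lemma}\label{lem:shuffle}
For any joint law $\Q$ of $\omega$ and a random variable $X$, and any $k\in J$,
\[
\MI(X;S_1\mid V_k)\le\E\,\KL(\Q_{\pi_1|S,X}\|\Unif).
\]
\end{lemma}

\begin{proof}
Let $\nu_{V_k}$ be the law of $m$ ordered draws without replacement from $V_k$. Let $A_k$ be the set of indices that $\pi_1$ places in the first $k$ positions. The pair $(S,A_k)$ determines $V_k$, so (I3) and convexity give
\[
\MI(X;S_1\mid V_k)\le\E\,\KL(\Q_{S_1|V_k,X}\|\nu_{V_k})\le\E\,\KL(\Q_{S_1|S,A_k,X}\|\nu_{V_k}).
\]
Given $S$, a uniform shuffle conditioned on $A_k$ produces a subsample with law $\nu_{V_k}$. By data processing, the last expression is at most $\E\,\KL(\Q_{\pi_1|S,A_k,X}\|\Unif(\cdot\mid A_k))$. The chain rule bounds this by $\E\,\KL(\Q_{\pi_1|S,X}\|\Unif)$.
\end{proof}

Let $M=M(\omega)$ be the set of examples having a step at which at least $N/2$ voters err. Outside $M$, the correct token has a strict majority at every step, so $\mathrm{err}(\widehat f)\le P(M)$. Put
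\[
\ell=\log(e/\delta),\qquad\Lambda=\log(eT),\qquad D_0=d(1+\log B+\Lambda/N).
\]
Consider any $\eps$ such that
\begin{equation}\label{eq:bad}
\Pb\big(P(M)>\eps\big)>\delta\qquad\text{and}\qquad\eps m\ge D_0+\ell.
\end{equation}
Our aim is to show that $\eps m\lesssim D_0+\ell$.

Define $\Q$ as follows. Draw $\omega$ from $\Pb$ conditioned on $P(M)>\eps$. Given $\omega$, draw independent witnesses $W_j=(Z_j,\tau_j)$ for $j\ge1$. Here $Z_j\sim P(\cdot\mid M)$, and $\tau_j$ is the first step of $Z_j$ at which at least half the voters err.

This law is invariant under permuting the voters within a part, and under permuting the parts together with their voters. Both operations leave the witnesses fixed. Given the witnesses, all voters are therefore equally likely to err, and
\begin{equation}\label{eq:half}
\Q\big(e_f(Z_j,\tau_j)=1\mid W_{\le j}\big)\ge\tfrac12.
\end{equation}
Define
\[
\kappa_j=\E\,\KL(\Q_{\omega|W_{\le j}}\|\Pb)=\kappa_0+\MI(W_{\le j};\omega).
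\]
These numbers are nondecreasing, and $\kappa_0\le\ell$. They are finite, because (I3) with reference law $(P\times\Unif[T])^j$ gives $\kappa_j\le\ell+j\log(T/\eps)$. The next lemma removes $\eps$ from this estimate.

\begin{lemma}[Information in the Witnesses]\label{lem:info}
Under \eqref{eq:bad}, we have $\kappa_j\lesssim\ell+j\Lambda$ for all integers $0\le j\le2\ell$.
\end{lemma}

\begin{proof}
The idea is that a surprising witness reveals a great deal about the first voter, whose part can account for only a third of the total divergence.

For $0\le i<j$, let $b_i(z)=\Q(f\text{ errs on }z\mid W_{\le i})$ and $\beta_i=\int b_i^{5/4}\,dP$. Apply (I4) to the laws of $S_1$ given $W_{\le i+1}$ and given $W_{\le i}$, with the event that $f$ errs on the observed example $Z_{i+1}$. By \eqref{eq:half},
\begin{equation}\label{eq:surprise}
\E\log\frac1{b_i(Z_{i+1})}\le2\,\MI(W_{i+1};S_1\mid W_{\le i})+2\log2.
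\end{equation}
In particular, $b_i(Z_{i+1})$ and $\beta_i$ are positive almost surely.

Given $\omega$, the density of $W_{i+1}$ is at most $1/\eps$. Use (I3) with the reference density $b_i(z)^{5/4}/(T\beta_i)$. Together with Jensen's inequality, \eqref{eq:surprise}, and $2^{5/2}<6$, this gives
\begin{align}
\kappa_{i+1}-\kappa_i=\MI(W_{i+1};\omega\mid W_{\le i})
&\le\E\log\frac{T\beta_i}{\eps\,b_i(Z_{i+1})^{5/4}}\notag\\
&\le\log\frac{6T\,\E\beta_i}{\eps}+\frac52\,\MI(W_{i+1};S_1\mid W_{\le i}).\label{eq:step}
\end{align}
Lemma~\ref{lem:moments}(i), applied given $W_{\le i}$, shows that $\E\beta_i\lesssim(\Lambda D_0+\kappa_j)/m$. Since $\eps m\ge D_0+\ell$, the first term in \eqref{eq:step} is at most $C\Lambda+\log(1+\kappa_j/\ell)$.

The information terms in \eqref{eq:step} sum over $i<j$ to $\MI(W_{\le j};S_1)$. Let $\omega^1$ be the first part together with its shuffles. Under $\Pb$, the three such components of $\omega$ are independent. Data processing, (I3), (I2), and symmetry give
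\[
\MI(W_{\le j};S_1)\le\E\,\KL(\Q_{\omega^1|W_{\le j}}\|\Pb_{\omega^1})\le\kappa_j/3.
\]
Summing \eqref{eq:step} now yields
\[
\kappa_j\le\ell+Cj\Lambda+j\log(1+\kappa_j/\ell)+\tfrac56\kappa_j.
\]
Since $j\le2\ell$ and $\log(1+x)\le x/24+\log24$, the third term is at most $\kappa_j/12+2\ell\log24$. Rearranging proves the lemma.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a) and (b)]
Assume \eqref{eq:bad}, and set $g=\lceil\ell/\Lambda\rceil\le2\ell$. Lemma~\ref{lem:info} gives $\kappa_g\lesssim g\Lambda$, and $\kappa_j\lesssim\ell$ for every $j<g$.

Under $\Pb$, the shuffles are independent and uniform given $S$. The chain rule, (I2), and symmetry therefore give $\E\,\KL(\Q_{\pi_1|S,W_{\le g}}\|\Unif)\le\kappa_g/N$. By Lemma~\ref{lem:shuffle}, for each $k\in J$,
\[
\sum_{j=0}^{g-1}\MI(W_{j+1};S_1\mid V_k,W_{\le j})=\MI(W_{\le g};S_1\mid V_k)\le\frac{\kappa_g}N.
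\]
Averaging over $k$, we find an index $j<g$ with
\[
\frac1m\sum_{k\in J}\MI(W_{j+1};S_1\mid V_k,W_{\le j})\le\frac{\kappa_g}{gN}\lesssim\frac\Lambda N.
\]

Apply Lemma~\ref{lem:witness} with $Y=W_{\le j}$ and $W=W_{j+1}$. Condition (W1) holds because $P(M)>\eps$, and (W2) follows from \eqref{eq:half}. Condition (W3) holds with $\kappa=\kappa_j\lesssim\ell$ by data processing, and (W4) holds with $\lambda\lesssim\Lambda/N$. We conclude that $\eps m\lesssim D_0+\ell$.

Thus \eqref{eq:bad} fails for $\eps=C(D_0+\ell)/m$ when $C$ is a large enough constant. For this $\eps$, the risk is at most $\eps$ with probability at least $1-\delta$. The choices $(d,B)=(\dG,1)$ and $(d,B)=(\dN,|\Sigma|^2)$ give (a) and (b).
\end{proof}

\subsection{Ensembles Larger than the Dual VC Dimension}

For part (c), we replace the $T$ steps of each example by a short list. The mistakes outside that list are controlled by the following form of the classical double-sampling argument.

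\begin{lemma}\label{lem:dual}
Let $\mathcal A$ be a finite family of sets with VC dimension at most $N'/8$, each having probability at most $p\le1$ under a law $\nu$. The probability that some set in $\mathcal A$ contains at least $N'/4$ of $N'$ independent draws from $\nu$ is at most $40^{N'}p^{N'/8}$.
\end{lemma}

\begin{proof}
Assume $p>0$, and extend the sample to $v=N'\lceil1/p\rceil$ draws. Suppose that some set contains at least $N'/4$ of the original draws. By Markov's inequality, with probability at least $1/2$ it contains at most $2N'$ of the added draws, and hence at most $3N'$ in total.

Condition on the unordered extended sample. By the calculation in \eqref{eq:growth} with $\eta=p$, the family cuts out at most $p^{-N'/8}e^{2N'}$ subsets of it. A fixed subset of size at most $3N'$ contains at least $N'/4$ of the original draws with probability at most $2^{N'}(3p)^{N'/4}$. The probability in the lemma is therefore at most $2(2e^23^{1/4})^{N'}p^{N'/8}\le40^{N'}p^{N'/8}$.
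\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Take $(d,B)=(\dG,1)$ and $N'=N/3\ge8\max\{d^\star,4\}$. Let $M^1$ be the set of examples having a step at which at least half the voters of the first part err. The set $M$ is covered by $M^1$ and its two analogues. It suffices to show that $P(M^1)\lesssim(d(1+\ell/N)+\ell)/m$ with probability $1-2\delta$, and then to replace $\delta$ by $\delta/6$.

Given $S$, the voters of the first part are independent with a common law $\nu$ on $\F$. Let $E_t(z)=\{f'\in\F:e_{f'}(z,t)=1\}$ and $a(z)=\max_t\nu(E_t(z))$. By Lemma~\ref{lem:moments}(ii),
\begin{equation}\label{eq:a2}
\E_\Pb\int a^2\,dP\lesssim d/m.
\end{equation}
Set $\theta=40^{-16}\delta^{16/N'}$, so that $\log(1/\theta)\lesssim1+\ell/N$. For each $z$, build a list $H(z)\subseteq[T]$, starting from the empty list. As long as some residual set $E_t(z)\setminus\bigcup_{s\in H(z)}E_s(z)$ has $\nu$-measure above $\theta$, add the first such $t$. The list depends only on $(S,z)$, has at most $1/\theta$ elements, and is empty unless $a(z)>\theta$. Let $M'$ be the set of $z$ for which at least $N'/4$ voters of the first part err somewhere in $H(z)$.

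\emph{Mistakes outside $M'$.} The final residual sets of $z$ have measure at most $\min\{a(z),\theta\}$. They form a family of VC dimension at most $d^\star$. If $z\in M^1\setminus M'$, one of them contains at least $N'/4$ voters. Lemma~\ref{lem:dual} gives
\[
\Pb(z\in M^1\setminus M'\mid S)\le40^{N'}\theta^{N'/16}a(z)^{N'/16}\le\delta\,a(z)^2.
\]
By \eqref{eq:a2} and Markov's inequality, $P(M^1\setminus M')\lesssim d/m$ with probability $1-\delta$. This use of the squared error follows the sparsification argument of \cite{ALM}.

\emph{Mistakes inside $M'$.} Suppose that $\eps\ge d/m$ and $\Pb(P(M')>\eps)>\delta$. Define a new law $\Q$ by conditioning $\omega$ on this event and drawing $Z\sim P(\cdot\mid M')$. Let $\tau$ be the first step in $H(Z)$ at which $f$ errs, or the first step in $H(Z)$ if there is none. With $Y$ constant, (W1) holds, (W2) holds by symmetry within the first part, and (W3) holds with $\kappa=\ell$.

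The set $G=\{z:a(z)>\theta\}$ depends only on $S$ and contains $M'$. Using $P(\cdot\mid G)$ as the reference law in (I3), and then Jensen's inequality and \eqref{eq:a2}, we obtain
\[
\MI(Z;\pi\mid S)\le\E_\Q\log\frac{P(G)}\eps\le\log\frac{\E_\Pb P(G)}{\delta\eps}\le\log\frac C{\delta\theta^2}.
\]
By (I3), it follows that $\E\,\KL(\Q_{\pi|S,Z}\|\Unif^N)\le\ell+\log(C/(\delta\theta^2))$. By (I2) and symmetry, the corresponding divergence for $\pi_1$ is at most a $1/N'$ fraction of this. Conditioning also on $\tau$ adds $\MI(\tau;\pi_1\mid S,Z)\le\log(1/\theta)$. Lemma~\ref{lem:shuffle} now gives (W4) with
\[
\lambda=\frac{\ell+\log(C/(\delta\theta^2))}{N'}+\log\frac1\theta\lesssim1+\frac\ell N.
\]
Lemma~\ref{lem:witness} yields $\eps m\lesssim d(1+\ell/N)+\ell$. Hence $P(M')\lesssim(d(1+\ell/N)+\ell)/m$ with probability $1-\delta$, which completes the proof.
\end{proof}

\section{Lower Bounds for All Learners with $N$ Oracle Calls}\label{sec:lower}

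\paragraph{Setting.}
An $N$-call learner knows $\Sigma$ and all numerical parameters, but not $\F$. It receives a training sample, a random seed, and a test prompt. It makes at most $N$ adaptive queries and then outputs a chain. A query is any finite sequence of pairs in $\Sigma^\star\times\Sigma^T$. The reply is an entire consistent generator from $\F$, or $\bot$ if none exists. The risk is the probability of a wrong output over the test prompt, given the sample and the seed. There is no limit on computation.

We use the classical PAC lower bound \cite{BEHW,EHKV}: for $d\ge1$, $\eps\le1/8$, and $\delta\le1/100$, some binary class of VC dimension $d$ requires $\Omega((d+\log(1/\delta))/\eps)$ examples from any learner. It extends to every $T$ by using a prefix-free set of prompts and repeating each label $T$ times. It remains to prove the terms $d\log T/(N\eps)$ and $d\log|\Sigma|/\eps$.

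\subsection{Hiding a Chain among Decoys}

Both constructions use a \emph{random block} with $s$ rows. Independently for each row $j\in[s]$, draw a target $y_j\in\Sigma^T$ and a \emph{decoy} $u_{A,j}\in\Sigma^T$ for every $A\subseteq[s]$ containing $j$. The decoys are conditionally independent given $y_j$. For $A\subseteq[s]$, define a table $h_A$ by
\[
h_A(j)=\begin{cases}u_{A,j},&j\in A,\\ y_j,&j\notin A.\end{cases}
\]
Call the block \emph{$d_0$-good} if two conditions hold. First, in each row the target and the decoys are pairwise distinct. Second, the tables, viewed as functions on $[s]\times[T]$, have DS dimension at most $d_0$.

\begin{lemma}\label{lem:hide}
Suppose that a random block is $d_0$-good with probability at least $1/2$. Suppose also that, for some $\gamma$ with $(N+1)s2^s\gamma\le1/6$:
\begin{enumerate}
\item[(G1)] given $y_j$, no value of any decoy $u_{A,j}$ has probability above $\gamma$;
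\item[(G2)] no procedure that adaptively reads at most $N$ decoys of row $j$ guesses $y_j$ with probability above $\gamma$.
\end{enumerate}
Let $b\ge1$ be an integer, $\eps\le1/8$, and $n\le bs/(32\eps)$. For every $N$-call learner with $n$ examples, there are a class of DS dimension at most $bd_0$, an oracle, and a realizable distribution on which its risk exceeds $\eps$ with probability at least $3/7$.
\end{lemma}

\begin{proof}
\emph{The class.} Draw $b$ independent blocks, each conditioned on being good. Name two tokens $0$ and $1$. Choose distinct strings $x_{i,j}$, for $i\in[b]$ and $j\in[s]$, all of the same length and ending in $1$. A generator chooses one table from each block. On a string $x_{i,j}\circ v$, it outputs entry $1+(|v|\bmod T)$ of row $j$ in its $i$th table. On all other strings it outputs $0$.

Each input is either constant over the class or a copy of a table entry. A pseudo-cube has no constant or duplicated coordinate, and its projection onto any nonempty set of coordinates is again a pseudo-cube. Hence the DS dimension is at most $bd_0$.

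The target generator chooses $h_\varnothing$ in every block. Give each prompt $x_{i,j}$ probability $8\eps/(bs)$, and give the remaining probability to the empty string.

\emph{The oracle.} A prompt $x_{i,j}\circ v$ generates a known cyclic shift of an entire row. Every other prompt generates $0^T$. Thus a query is either visibly inconsistent, in which case the reply is $\bot$, or it prescribes one chain for each of some rows. In each block, let $R$ be the set of prescribed rows. If all the prescribed chains in the block are targets, the oracle selects $h_{[s]\setminus R}$. Otherwise it selects the table that matches them, if there is one; this table is unique because the block is good. The reply is $\bot$ if some block has no matching table.

\emph{An unseen prompt.} Fix a test prompt $x_{i,j_*}$. Condition on the seed, on all the other blocks, and on a sequence of training prompts that omits $x_{i,j_*}$. We claim that the learner succeeds with probability at most $1/3$.

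Draw block $i$ without conditioning on goodness, and run the learner against a simulator for that block. If $j_*\notin R$ and all prescribed chains are targets, the simulator reveals and selects $h_{[s]\setminus R}$. Otherwise it selects a previously revealed matching table, or reports that none matches. The simulator reveals at most $N$ tables, each having a decoy in row $j_*$. It never consults $y_{j_*}$ or an unrevealed decoy.

Treat the final output as prescribing a chain for row $j_*$. Call a query or the output \emph{lucky} if it prescribes $y_{j_*}$ for row $j_*$, or prescribes $u_{A,j}$ for a row $j\in A$ when $h_A$ has not yet been revealed. By (G2) and independence of the rows, the first event has probability at most $\gamma$. Given all targets and revealed tables, each unrevealed decoy retains its original conditional law. By (G1), the second event has probability at most $s2^{s-1}\gamma$. Hence the simulated run contains a lucky step with probability at most $(N+1)s2^s\gamma\le1/6$.

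On a good block, the simulator and the oracle agree on each query that is not lucky. Indeed, if all its prescribed chains are targets, then $j_*\notin R$ and both select the same table. Otherwise, any matching table supplies a prescribed decoy, so it is unique and has already been revealed. A correct output is itself lucky. Therefore success against the real oracle implies a lucky step in the simulation. Conditioning on goodness at most doubles the probability of this event, which proves the claim.

\emph{The risk.} Each $x_{i,j}$ is unseen with probability at least $1-8\eps n/(bs)\ge3/4$. The fraction $X$ of these prompts on which the learner fails thus has mean at least $\frac34\cdot\frac23=\frac12$. Since $X\le1$, we have $\Pr[X>1/8]\ge3/7$. The risk is at least $8\eps X$. Averaging over the blocks gives a fixed instance with the same failure probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

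\begin{proof}[Proof of part (a)]
Let $r=\lfloor(\log_2T)/(2N)\rfloor$. If $r<8$, the classical bound suffices, so assume $r\ge8$. Set
\[
d_0=\lceil\log_2N\rceil+6,\qquad s=\lfloor d_0r/8\rfloor,\qquad\theta=2^{-r},\qquad\gamma=e^{-\sqrt T}.
\]
Let each target be uniform on $\{0,1\}^T$. Form each decoy by flipping the bits of its target independently with probability $\theta$. Note that $\theta\ge\theta^N\ge T^{-1/2}$.

The most likely value of a decoy has probability $(1-\theta)^T\le\gamma$, which gives (G1). For (G2), the decoys of a row are identically distributed given the target, so we may assume that the procedure sees $N$ independent noisy copies. The best guess takes a majority at each position. It fails if all $N$ copies are flipped at some position, so it succeeds with probability at most $(1-\theta^N)^T\le\gamma$.

Since $d_0\le6N$, we have $s\le Nr\le\frac12\log_2T$. Also $N+1\le\log_2T$ and $T\ge2^{16}$. Hence
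\[
(N+1)s4^s\gamma\le T(\log_2T)^2e^{-\sqrt T}\le1/6.
\]
This verifies the condition on $\gamma$. By (G1), it also bounds by $1/6$ the probability that two chains in some row coincide.

Now fix $d_0$ of the $sT$ table entries. If they are shattered, then at least $2^{d_0-1}$ tables differ from $h_\varnothing$ on at least half of them. The tables do so independently, each with probability at most $2^{d_0}\theta^{d_0/2}$. Since $s,d_0\le d_0r/8$, the probability of shattering is at most
\[
\big(2^s\,2^{d_0}\,2^{-rd_0/2}\big)^{2^{d_0-1}}\le2^{-rd_02^{d_0-3}}\le2^{-8Nrd_0}.
\]
As $\log_2T<2N(r+1)\le3Nr$, there are at most $(sT)^{d_0}\le T^{2d_0}\le2^{6Nrd_0}$ choices of entries. The probability that any of them is shattered is at most $1/4$. So the block is $d_0$-good with probability at least $1/2$.

The assumption $N\le2^{d-6}$ gives $d_0\le d$. Apply Lemma~\ref{lem:hide} with $b=\lfloor d/d_0\rfloor$. The resulting class outputs only two tokens and has VC dimension at most $d$, and
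\[
bs\ge\frac d{2d_0}\cdot\frac{d_0r}{16}\ge\frac{d\log_2T}{96N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $K=|\Sigma|$. For $K<2^{16}$ the classical bound suffices. Otherwise let $s=\lfloor(\log_2K)/8\rfloor$, and choose disjoint token sets $\Sigma_A$, for $A\subseteq[s]$, each of size at least $K^{3/4}$. Independently, draw $y_j$ uniformly from $\Sigma_\varnothing^T$ and $u_{A,j}$ uniformly from $\Sigma_A^T$. Then (G1) and (G2) hold with $\gamma=K^{-3T/4}$, and
\[
(N+1)s2^s\gamma\le2K^{T/4}K^{1/4}K^{-3T/4}\le2K^{-1/4}\le1/8.
\]
The chains in each row are distinct. Suppose that the tables contain a pseudo-cube on two entries. Of two neighbors in the first direction, one has a decoy token in the first entry. That token identifies its table, so this vector has no neighbor in the second direction, a contradiction. Every block is therefore $1$-good. Lemma~\ref{lem:hide} with $b=d$ gives $n>ds/(32\eps)$.
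\end{proof}

\section{Additional Related Work}

\paragraph{Optimal Voting Rules.}
For ordinary binary classification, Hanneke~\cite{Hanneke} obtained the optimal PAC rate by voting, and Larsen~\cite{Larsen} showed that bagging attains it. Three independent consistent classifiers suffice, in expectation by Aden-Ali et al.~\cite{AHLZ} and with high probability by Rawal and Zhivotovskiy~\cite{RZ}. Corollary~\ref{cor} describes how this number must grow with the length of the chain. Measuring information about a subsample given a larger sample, as in (W4), is in the spirit of Steinke and Zakynthinou~\cite{SZ}.

\paragraph{Adversarially Robust Learning.}
Montasser~\cite{Montasser} and Hanneke and Shaeiri~\cite{HS} proved optimal robust sample complexity using bagging. Montasser's learner makes $O(d^\star+\log(1/\delta))$ calls, and he showed that $\Omega(d^\star)$ calls are needed when perturbation sets may be arbitrarily large. His lower bound is the closest precursor of Theorem~\ref{thm:lower}(a), which tracks the dependence on the number $T$ of predictions per example. For a single randomly chosen consistent generator, a dependence on $T$ was exhibited by Li~\cite{Li}.

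\paragraph{Large Alphabets.}
The construction for Theorem~\ref{thm:lower}(b) adapts the class of Daniely et al.~\cite{DSBS}, in which a wrong label identifies its hypothesis. Asilis, H{\o}gsgaard, and Velegkas~\cite{AHV} proved lower bounds for aggregations of proper multiclass learners. Daskalakis and Golowich~\cite{DG} proved oracle lower bounds for classes of bounded DS dimension. Here the learner must guess a whole chain, which is why the bound withstands a number of calls exponential in $T$.

\end{document}
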